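# CAUSAL INFERENCE WITHOUT KNOWING THE WEIGHTS: OPTIMAL CALIBRATION WITH FINITE-SAMPLE COVERAGE UNDER POPULATION SHIFT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Transport-calibrated causal prediction-powered inference (TC-CPI) estimates a target-population treatment effect from labeled source data and unlabeled target covariates. Given the true propensity and density ratio, it attains the smallest variance on a one-parameter path, with asymptotic coverage. For bounded outcomes, we strengthen this result in three ways with one procedure. First, the weights need only belong to a specified class, which may be nonparametric. Second, coverage holds at every sample size, for every such class, with no bound on the weights. Third, at regular laws the interval has the limiting length of the efficient Wald interval for that class, and no valid interval has a smaller limiting length. The outcome regressions may be arbitrary measurable functions, and no drift condition is assumed. With known weights, the variance is at most the TC-CPI oracle variance. It can be smaller by an arbitrarily large factor, even when we learn the ratio and TC-CPI is given both the ratio and a perfect predictor. The length guarantee holds for entropy exponents below two and can fail at two.

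## 1 INTRODUCTION

A study run in one population often guides treatment in another. Carrying its conclusion across requires two weights: the treatment propensity, and the ratio of the target and source covariate densities. An experimenter may control the first. The second is rarely known.

The TC-CPI paper (Anonymous, 2026; hereafter [TC]) shows what can be gained when both are known. Its main result, Theorems 4.1–4.2 there, finds the best scalar mixture of two prediction averages and learns it on independent data. The resulting Wald interval is asymptotically valid. Its finite-sample intervals (Theorem 4.4) need known weights and bounded summands, and in its Table 2 they are more than twice as long as the Wald intervals. Learning the ratio introduces a first-order drift (Proposition 4.1), which its Theorem 4.5 assumes to be negligible. This leaves a question:

*Can one interval have finite-sample coverage and the best possible first-order length when the weights must be learned?*

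We show that it can. We build a confidence set for the weights, compute an interval for each member, and report the hull. Coverage follows from a union bound. The difficulty is length, because a nonparametric confidence set has diameter much larger than $n^{-1/2}$. We use unlabeled covariates to find the one direction in which the estimate still depends on the weights. We then test the weights in that direction alone.

**Contributions.**

1. **Coverage with learned weights.** The interval is valid at every sample size whenever the class contains the true propensity and ratio (Theorem 3.1).
2. **Optimal calibration beyond the path.** A single criterion finds the efficient calibration for the class, without being given its tangent space or a consistent predictor (Theorems 4.1–4.2).
3. **Matching limits.** Neither the length constant nor the entropy threshold can be improved (Theorems 4.3–4.4).

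Section 2 fixes the model, Section 3 builds the interval, Section 4 analyzes its length, and Section 5 discusses scope. All proofs are in Appendix A.

## 2 SETUP, ASSUMPTIONS, AND PRIOR WORK

**Data and estimand.** We observe $W_i=(X_i,T_i,Y_i)$, $i\le n$, iid from $P$, and independently $\widetilde X_j$, $j\le m$, iid from $Q$. Covariates are Euclidean and treatment is binary. Put
$$e=P(T=1\mid X),\qquad r=dQ/dP_X,\qquad \mu_t=\mathbb E(Y\mid X,T=t),\qquad \tau=\mu_1-\mu_0 .$$
We write $Pf$ and $Qf$ for expectations, and $\mathbb P_n,\mathbb Q_m$ for sample averages. Let $e_1=e$, $e_0=1-e$, $s_1=1$ and $s_0=-1$.

**Assumption 2.1** (Identification). *Consistency and conditional exchangeability hold in the source, $0<e<1$, $Q\ll P_X$, and the populations share their conditional potential-outcome means.*

The target effect is then $\theta=Q\tau$. The analyst specifies a class $\mathcal W$ of pairs $w=(r^w,e^w)$, with $0\le r^w<\infty$ and $0<e^w<1$.

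**Assumption 2.2** (Outcomes and weights). *$Y\in[0,1]$, and $w_0=(r,e)$ belongs to $\mathcal W$.*

Known weights correspond to $\mathcal W=\{w_0\}$. Restrictions of both kinds are needed for intervals that are valid and shrink (Bahadur & Savage, 1956; Robins & Ritov, 1997).

We encode weights as probability vectors:
$$\pi^w=(\pi_0^w,\pi_1^w,\pi_2^w)=\frac{(1-e^w,\;e^w,\;r^w)}{1+r^w},\qquad R_t^w=\frac{r^w}{e_t^w}=\frac{\pi_2^w}{\pi_t^w}.$$
Superscripts are dropped at $w_0$. Let $M=(P_X+Q)/2$, let $\|\cdot\|$ be the $L_2(M)$ norm, and put $d(w)=\|\pi^w-\pi\|$.

**Relation to prior work.** Choosing a correction to minimize variance is empirical efficiency maximization (Rubin & van der Laan, 2008). Prediction-powered versions include Angelopoulos et al. (2023), van der Laan & van der Laan (2026), Jung & Yang (2026), and [TC]. That knowledge of selection probabilities lowers the efficiency bound is due to Hahn (1998) and Chen et al. (2008). With known weights, the optimal mixture resembles the balance heuristic of Veach & Guibas (1995). We do not claim the bound itself as new.

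Romano & Wolf (2000) combined finite-sample coverage with efficient length for a bounded mean; see also Austern & Mackey (2022). Our Lemma A.1 follows their approach. Armstrong & Kolesár (2021) give finite-sample optimal treatment-effect intervals for a specified outcome class and Gaussian errors of known variance.

With learned weights, double machine learning uses a product-rate condition and gives asymptotic coverage (Chernozhukov et al., 2018). Wang & Shah (2020) and Su et al. (2023) dispense with an outcome model under logistic propensities, again with asymptotic coverage. Gu et al. (2026) obtain sharp estimation rates when one nuisance cannot be learned. To our knowledge, no earlier interval has both finite-sample coverage and class-specific efficient length with learned weights and unrestricted outcome regressions.

We borrow several devices:

- The union over a nuisance confidence set is due to Berger & Boos (1994). Chaudhuri & Zivot (2011) combine it with efficient scores.
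- Our first confidence set is a squared-loss form of universal inference (Wasserman et al., 2020).
- Building a correction from auxiliary outcomes and fresh covariates follows Wang & Shah (2020).
- Bounding the effect of clipped weights follows Bottou et al. (2013).

## 3 CALIBRATION WITH AUDITED WEIGHTS

A *calibration* is a pair of functions $h=(h_0,h_1)$. Define
$$S^{w,h}(W)=\sum_{t}s_t\mathbf 1\{T=t\}R_t^w(X)\{Y-h_t(X)\},\qquad \widehat\theta(w,h)=\mathbb P_nS^{w,h}+\mathbb Q_m(h_1-h_0).$$
Since $e_tR_t=r$, the drift is
$$\mathfrak D(w,h):=\mathbb E\widehat\theta(w,h)-\theta=\sum_t s_tP\{e_t(R_t^w-R_t)(\mu_t-h_t)\}.\tag{1}$$
It vanishes at $w_0$. TC-CPI with predictor $f$, contrast $\tau_f=f_1-f_0$ and mixing weight $\omega$ is the case
$$w=w_0,\qquad h_1=f_1-\omega e\tau_f,\qquad h_0=f_0+\omega(1-e)\tau_f.\tag{2}$$

**Samples.** Fix $\alpha\in(0,1)$ and put
$$N=\min(n,m),\quad \ell=\lceil\log N\rceil,\quad N_j=\lfloor N/(4j)\rfloor,\quad \gamma_j=\alpha/(4j),\quad k=N_\ell .$$
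If $N<16$, report $[-1,1]$. Otherwise pair $W_i$ with $\widetilde X_i$ for $i\le N$, and select one member of each pair by a fair coin. Let $Z_i$ be its covariate. Let $D_i\in\{0,1\}^3$ indicate whether it is a source control, a treated source unit, or a target unit. Then $Z_i\sim M$ and $\mathbb E(D_i\mid Z_i)=\pi(Z_i)$.

Block 1 consists of the first $k$ pairs, and block 2 of the next $k$. Write $\widehat P$ for the source average in block 2, and $\operatorname{osc}$ for supremum minus infimum.

**Candidates.** Enumerate the pairs of rational-valued simple functions on a countable algebra generating the Borel sets. They are dense in $L_2(\nu)^2$ for every finite measure $\nu$. Let $\mathcal H$ be a nonempty list of at most $\ell$ calibrations bounded by $\ell$, such that each enumerated pair belongs to $\mathcal H$ for all large $N$. The list may also contain externally trained predictors.

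**Step 1: localize.** Let $\widehat w\in\mathcal W$ minimize $\sum_{\text{block 1}}|D_i-\pi^w(Z_i)|^2$ to within one. Set
$$\mathcal C=\Big\{w\in\mathcal W:\sum_{\text{block 2}}\big(|D_i-\pi^w(Z_i)|^2-|D_i-\pi^{\widehat w}(Z_i)|^2\big)\le\log(1/\gamma_\ell)\Big\}.$$

**Step 2: calibrate.** Let $\rho=k^{-1/8}$. Let $\mathcal N$ contain those $w\in\mathcal W$ for which the block-2 average of $|\pi^w(Z_i)-\pi^{\widehat w}(Z_i)|^2$ is at most $\rho^2$. Using block-2 sample variances, put
$$\widehat\sigma^2(h)=\widehat{\operatorname{Var}}_P(S^{\widehat w,h})+\frac nm\widehat{\operatorname{Var}}_Q(h_1-h_0),\qquad \operatorname{pen}(h)=\rho^{-1}\operatorname*{osc}_{w\in\mathcal N}\widehat PS^{w,h}.$$
Choose
$$\widehat h\in\arg\min_{h\in\mathcal H}\Big\{\widehat\sigma(h)+2\sqrt{1+n/m}\,\operatorname{pen}(h)\Big\}.\tag{3}$$
The penalty measures sensitivity to the changes of weight that the class permits.

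**Step 3: audit.** Write $F(w)=\widehat PS^{w,\widehat h}$. For $j=\ell,\ell-1,\dots,1$, inspect only the covariates $Z_i$ of the first $N_j$ pairs after block 2. Stop at the first $j$ for which there are vectors $b_i\in\mathbb R^3$ with
$$\frac1{N_j}\sum_i|b_i|^2\le j^{-4},\qquad \operatorname*{osc}_{w\in\mathcal C}\Big\{F(w)-\frac1{N_j}\sum_i\langle b_i,\pi^w(Z_i)\rangle\Big\}\le\frac1{j\sqrt n}.\tag{4}$$
Call this index $J$, and take $b=0$ if it qualifies. If no index succeeds, set $J=1$ and $b=0$. Now reveal the $D_i$ of these $N_J$ pairs and retain
$$\mathcal C'=\Big\{w\in\mathcal C:\Big|\frac1{N_J}\sum_i\langle b_i,D_i-\pi^w(Z_i)\rangle\Big|\le\frac{1}{J^2\sqrt{N_J\gamma_J}}\Big\}.\tag{5}$$

**Step 4: combine.** Use the remaining $n'$ source and $m'$ target observations. Let $B=\max(1,\sqrt N/\ell^3)$. For each $w\in\mathcal C'$, put $c_t=\min(1,B/R_t^w)$ and form the source and target summands
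$$U=c_T(X)\,S^{w,\widehat h},\qquad V^-=c_1\widehat h_1-c_0\widehat h_0-(1-c_0),\qquad V^+=c_1\widehat h_1-c_0\widehat h_0+(1-c_1).$$
With unbiased sample variances, let $\widehat s_\pm^2=\widehat{\operatorname{Var}}(U)/n'+\widehat{\operatorname{Var}}(V^\pm)/m'$. Set
$$a=\frac{\alpha-\gamma_\ell-\gamma_J}{2},\qquad \eta=\frac a{4\ell},\qquad \varepsilon=\frac{6B\ell}{\min(n',m')}.$$
Writing $z_q$ for the upper $q$-quantile of $N(0,1)$, define
$$\operatorname{rad}(s)=z_{a-2\eta}\,(s+\varepsilon\eta^{-1/2})+\varepsilon\eta^{-3/2}.\tag{6}$$
The reported interval $I$ is the convex hull, over $w\in\mathcal C'$, of
$$\big[\,\overline U+\overline{V^-}-\operatorname{rad}(\widehat s_-),\ \ \overline U+\overline{V^+}+\operatorname{rad}(\widehat s_+)\,\big].$$

**Theorem 3.1** (Finite-sample coverage). *For every class $\mathcal W$, all $n,m$, and every law satisfying Assumptions 2.1–2.2,*
$$\Pr(\theta\in I)\ge1-\alpha .$$

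Neither the construction nor this guarantee uses an overlap constant, an entropy constant, or a nuisance convergence rate.

## 4 THEORY: EFFICIENCY, DRIFT REMOVAL, AND SHARPNESS

We first identify the optimal variance and show that $I$ attains it. We then isolate the role of the audit and give two lower bounds. Throughout, Assumptions 2.1–2.2 hold, the law and class are fixed, and $m/n\to\lambda\in(0,\infty)$.

### 4.1 EXACT VARIANCE AND THE BEST CALIBRATION

Define
$$A=P\Big\{r^2\sum_t\frac{\operatorname{Var}(Y\mid X,T=t)}{e_t}\Big\},\qquad \mathcal J(u)=\operatorname{Var}_P(ru)+\lambda^{-1}\operatorname{Var}_Q(\tau-u).$$

**Proposition 4.1** (Variance decomposition). *Let $u_h=\tau-(h_1-h_0)$ and $g_h=e_0(\mu_1-h_1)+e_1(\mu_0-h_0)$. When the second moments are finite,*
$$\sigma^2(h):=\operatorname{Var}_P(S^{w_0,h})+\lambda^{-1}\operatorname{Var}_Q(h_1-h_0)=A+P\Big(\frac{r^2g_h^2}{e_0e_1}\Big)+\mathcal J(u_h).\tag{7}$$

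The oracle variance of [TC], denoted $\sigma^2_{\rm TC}$, is the minimum of (7) along the path (2), $0\le\omega\le1$. We minimize over functions instead, subject to orthogonality to the directions in which the ratio is uncertain. The next two assumptions are used only for length.

**Assumption 4.1** (Complexity and local overlap). *For some $p\in(0,2)$, each class $\{\pi_j^w:w\in\mathcal W\}$ has $L_2(M)$ bracketing entropy $O(x^{-p})$ at scale $x\downarrow0$. For some $\epsilon,\rho_0>0$, we have $\min_j\pi_j^w\ge\epsilon$ whenever $d(w)\le\rho_0$.*

**Assumption 4.2** (Regular shift). *The ratio $r$ is not almost surely constant. There is a linear space $\mathcal T$ of bounded functions such that:*

1. *each $v\in\mathcal T$ has a path $(r_t,e)\in\mathcal W$ with $\|r_t-r-tv\|_\infty=o(t)$ as $t\to0$;*
2. *the minimizer $u^\star$ of $\mathcal J$ on $\mathcal T^\perp\subset L_2(P_X)$ is bounded, and $|P\{u^\star(r^w-r)\}|\le C\,d(w)^2$ whenever $d(w)\le\rho_0$;*
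3. *$\sigma_\star^2:=A+\mathcal J(u^\star)>0$.*

Appendix A.1 shows that $u^\star$ exists, is unique, and is bounded whenever $\mathcal T$ is finite-dimensional. Conditions 1–2 hold for each of the following ratio models, combined with any propensity class compatible with Assumption 4.1.

- **Known ratio.** Take $\mathcal T=\{0\}$.
- **Log-linear ratio.** Let $r^w=\exp(\beta^\top\phi)$, with bounded features and the true $\beta$ interior to a compact set. Take $\mathcal T=r\cdot\operatorname{span}(\phi)$. Condition 2 holds because $r^w-r-r\log(r^w/r)=O(|r^w-r|^2)$.
- **Smooth ratio.** Let $\log r$ be interior to a Hölder ball on $[0,1]^q$ of smoothness above $q/2$. Take $\mathcal T$ to be $r$ times the smooth functions. It is dense, so $u^\star=0$.

The optimal calibration is
$$h_1^\star=\mu_1-e_1u^\star,\qquad h_0^\star=\mu_0+e_0u^\star .$$
It has $g_{h^\star}=0$ and $u_{h^\star}=u^\star$, so $\sigma(h^\star)=\sigma_\star$.

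**Theorem 4.1** (Optimal calibration with learned weights). *Under Assumptions 4.1–4.2, the endpoints of $I$ are*
$$\widehat\theta(w_0,h^\star)\ \pm\ z_{\alpha/2}\frac{\sigma_\star}{\sqrt n}+o_p(n^{-1/2}).$$
*In particular, its midpoint $\widehat\theta$ satisfies $\sqrt n(\widehat\theta-\theta)\rightsquigarrow N(0,\sigma_\star^2)$.*

The oracle $\widehat\theta(w_0,h^\star)$ uses the true weights, the true regressions and all $n+m$ observations. Our procedure matches it without an additional calibration sample.

With known weights, a moment condition replaces both regularity assumptions.

**Theorem 4.2** (Known weights). *Let $\mathcal W=\{w_0\}$ and $P\{R_T(X)^{2+\zeta}\}<\infty$ for some $\zeta>0$. Let $\sigma_0=\inf\{\sigma(h):h\text{ bounded}\}$. Then*
$$\sqrt n\,|I|\to_p2z_{\alpha/2}\sigma_0,$$
*and $\sigma_0\le\sigma_{\rm TC}$ for every predictor whose TC-CPI summands have finite second moments. The estimator $\widehat\theta(w_0,\widehat h)$, computed on the Step 4 observations, is exactly unbiased, and $n$ times its conditional variance converges in probability to $\sigma_0^2$.*

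**Example.** Let $X=(G,\xi)$, where $G$ is binary and $\xi$ is an independent fair sign in both populations. For $K>1$, let $P(G=1)=1/(K+1)$ and $Q(G=1)=K/(K+1)$, so that $r\in\{K,1/K\}$. Take $\lambda=1$, $e=1/2$, noiseless outcomes, $\mu_0=1/2$, and $\tau=c\,\xi/\sqrt r$ with $c=1/(2\sqrt K)$.

Give TC-CPI the true weights and the perfect predictor $f=\mu$. Then $u_h=\omega\tau$, and (7) equals $c^2\{\omega^2+(1-\omega)^2\}$. Hence $\sigma^2_{\rm TC}=c^2/2$.

Let our procedure learn the ratio in the model $\exp(\beta_0+\beta_1G)$. The function $u=\tau/(1+r)$ is orthogonal to $\mathcal T$, and $\mathcal J(u)=c^2P\{r/(1+r)\}=2c^2K/(K+1)^2$. Therefore
$$\frac{\sigma^2_{\rm TC}}{\sigma_\star^2}\ge\frac{(K+1)^2}{4K}\longrightarrow\infty\qquad(K\to\infty).$$

In other laws, learning the ratio can make $\sigma_\star$ exceed $\sigma_{\rm TC}$, which presumes that the ratio is known. Theorem 4.3 shows that this cost is unavoidable. Since $u=0$ is always feasible, $\sigma_\star^2$ never exceeds the nonparametric bound in Theorem 4.6 of [TC].

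### 4.2 REMOVING THE DRIFT

Call a bounded calibration $h^\circ$ *balanced* if $|\mathfrak D(w,h^\circ)|\le C\,d(w)^2$ whenever $d(w)\le\rho_0$.

**Proposition 4.2** (Consistency suffices). *Suppose Assumption 4.1 holds. Let $\widehat h\in\mathcal H$ be selected from blocks 1–2 by any rule, and suppose $\|\widehat h-h^\circ\|\to_p0$ for a balanced $h^\circ$. Then $J\to_p\infty$,*
$$\sup_{w\in\mathcal C'}|\mathfrak D(w,\widehat h)|=o_p(n^{-1/2}),$$
*and the endpoints of $I$ are $\widehat\theta(w_0,h^\circ)\pm z_{\alpha/2}\sigma(h^\circ)/\sqrt n+o_p(n^{-1/2})$.*

The negligible drift that Theorem 4.5 of [TC] assumes is thus a conclusion here. It holds for every surviving weight, however slowly $\widehat h$ converges.

By (1), $h^\circ=\mu$ is always balanced. Minimizing $\widehat P\{Y-h_T(X)\}^2$ over $\mathcal H$ is consistent for $\mu$, because the list is eventually dense and the criterion has uniform error $O_p(\ell^3k^{-1/2})$. With that rule in place of (3), the interval keeps its coverage and attains the nonparametric bound under Assumption 4.1 alone.

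### 4.3 WHAT NO VALID INTERVAL CAN IMPROVE

Call a sequence of intervals *valid* if it has coverage at least $1-\alpha$ under every law satisfying Assumptions 2.1–2.2.

**Theorem 4.3** (The constant is optimal). *Fix a law satisfying Assumptions 4.1–4.2. If a valid sequence $I'$ satisfies $\Pr(|I'|\le2c/\sqrt n)\to1$ at that law, then $c\ge z_{\alpha/2}\sigma_\star$.*

**Theorem 4.4** (The entropy threshold is sharp). *Let $\alpha<1/2$ and $p\ge2$. There is a law such that, for every $L>0$, some class $\mathcal W$ satisfies Assumptions 4.1–4.2 with this exponent $p$, and every valid sequence obeys*
$$\Pr\big(|I'|\ge L\,n^{-2/(2+p)}\big)\ge1-2\alpha-o(1).$$

Thus efficient length can be impossible at $p=2$, and root-$n$ length can be impossible for $p>2$. The obstruction is a squared estimation error, as in the lower bounds of Gu et al. (2026).

## 5 DISCUSSION

For bounded outcomes, finite-sample coverage has no first-order cost at regular laws, even when both weights are learned. Uncertainty about the ratio enters the optimal variance only through the constraint $u\perp\mathcal T$.

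Coverage is uniform and nonasymptotic, but the length results are pointwise and asymptotic. We have not optimized the constants in (6), and the interval may be wide in small samples. The optimizations over $\mathcal W$ need not be tractable for a general class. Exact mean-unbiasedness is claimed only for known weights, and all guarantees require that $\mathcal W$ contain the truth.

## A PROOFS AND TECHNICAL DETAILS

We take $\mathcal W$ to be indexed by a Borel subset of a Polish space, with jointly measurable evaluation maps. The extrema and selections above can then be taken universally measurable. Constants $c,C$ may depend on the law, the class, $\lambda$ and $\alpha$. Under Assumption 4.1, the $L_2$ norms of $P_X$, $Q$ and $M$ are equivalent.

### A.1 VARIANCE GEOMETRY

*Proof of Proposition 4.1.* We have $\mu_1-h_1=g_h+e_1u_h$ and $\mu_0-h_0=g_h-e_0u_h$. Hence
$$S^{w_0,h}=S^{w_0,\mu}+rg_h\frac{T-e}{e_0e_1}+ru_h .$$
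The first term is centered given $(X,T)$, and the second is centered given $X$. The three terms are therefore uncorrelated, and their variances give (7). □

For the rest of this subsection, suppose Assumption 4.1 holds and $r$ is nonconstant. Let $\mathcal J_0(u)=\operatorname{Var}_P(ru)+\lambda^{-1}\operatorname{Var}_Q(u)$. Its second term controls $\|u-Qu\|$. Also,
$$\operatorname{sd}_P(ru)\ge|Qu|\operatorname{sd}_P(r)-C\|u-Qu\|.$$
Thus $\mathcal J_0(u)\ge c\|u\|^2$. It follows that $\mathcal J$ has a unique minimizer on the closed subspace $\mathcal T^\perp$, and that $\|u_h\|\le C\{1+\sigma(h)\}$. Put
$$\psi_X=ru^\star-Qu^\star,\qquad \psi_Q=\frac{\tau-u^\star-Q(\tau-u^\star)}{\lambda},\qquad v^\star=r(\psi_Q-\psi_X).$$
Then $\mathcal J(u^\star)=P\psi_X^2+\lambda Q\psi_Q^2$, and expansion gives
$$\mathcal J(u)=\mathcal J(u^\star)-2P\{v^\star(u-u^\star)\}+\mathcal J_0(u-u^\star).$$
Optimality places $v^\star$ in $\mathcal T^{\perp\perp}=\overline{\mathcal T}$, so $P(v^\star u^\star)=0$. Solving for $u^\star$ yields
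$$u^\star=\frac{\tau+\text{const}-\lambda v^\star/r}{1+\lambda r},$$
which is bounded if $\mathcal T$ is finite-dimensional. Combining the expansion with (7) gives
$$c\|h-h^\star\|^2\le\sigma^2(h)-\sigma_\star^2+2P(v^\star u_h).\tag{8}$$

Finally, substituting $h^\star$ in (1) gives
$$\mathfrak D(w,h^\star)=P\{u^\star(r^w-r)\}+P\Big\{u^\star r^w\frac{(e-e^w)^2}{e^w(1-e^w)}\Big\}.$$
So $h^\star$ is balanced under Assumption 4.2.

### A.2 FINITE-SAMPLE COVERAGE

**Lemma A.1.** *Consider two independent iid samples of sizes $n',m'\ge3$, with range lengths at most $n'\varepsilon$ and $m'\varepsilon$. Let $E$ be the centered sum of their means, $s^2=\operatorname{Var}E$, and $\widehat s^2$ the usual unbiased estimate of $s^2$. If $0<2\eta<a<1/2$, then $\Pr\{E>\operatorname{rad}(\widehat s)\}\le a$. The same holds for $-E$.*

*Proof.* We may assume $s>0$. The independent summands of $E$ are bounded by $\varepsilon$, so their absolute third moments sum to at most $\varepsilon s^2$. By the Berry–Esseen theorem, whose constant is below one (Shevtsova, 2010), the Kolmogorov distance from $E/s$ to $N(0,1)$ is at most $\varepsilon/s$.

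If $s\ge\varepsilon/\eta$, this distance is at most $\eta$. If $s<\varepsilon/\eta$, Chebyshev's inequality gives $\Pr(E>\varepsilon\eta^{-3/2})\le\eta$. In both cases,
$$\Pr(E>z_{a-2\eta}s+\varepsilon\eta^{-3/2})\le a-\eta .$$

A sample variance from $q\ge3$ observations has variance at most the fourth central moment divided by $q$. Hence $\operatorname{Var}(\widehat s^2)\le\varepsilon^2s^2$. The event $s>\widehat s+\varepsilon\eta^{-1/2}$ implies $s^2-\widehat s^2>s\varepsilon\eta^{-1/2}$, so it has probability at most $\eta$. A union bound finishes the proof. □

*Proof of Theorem 3.1.* The case $N<16$ is immediate. Otherwise $k\ge1$ and $n',m'\ge N/4\ge4$.

*Localization.* Condition on block 1 and let $\Delta=\pi^{\widehat w}-\pi$. At $w_0$, each summand defining $\mathcal C$ equals $2\langle D-\pi,\Delta\rangle-|\Delta|^2$. Given $Z$, the first term is centered with range at most $2\sqrt2|\Delta|$. By Hoeffding's lemma, the exponential of the summand has mean at most one. Markov's inequality gives $\Pr(w_0\notin\mathcal C)\le\gamma_\ell$.

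*Audit.* Condition on blocks 1–2 and on the $Z_i$ of all $N_1$ potential audit pairs. This fixes $J$ and $b$, while the $D_i$ remain independent with means $\pi(Z_i)$. At $w_0$, the average in (5) is centered with variance at most $J^{-4}/N_J$. By Chebyshev's inequality, $w_0$ violates the inequality in (5) with unconditional probability at most $\mathbb E\gamma_J$.

*Final interval.* The event $\{J=j\}$ depends only on the first $2k+N_j$ pairs and their coins. Given blocks 1–2 and $J$, the Step 4 observations are therefore independent iid samples. At $w_0$, since $0\le\mu_t\le1$,
$$PU+QV^-=Q\{c_1\mu_1-c_0\mu_0-(1-c_0)\}\le\theta\le Q\{c_1\mu_1-c_0\mu_0+(1-c_1)\}=PU+QV^+ .$$
Also $|U|\le2B\ell$ and $|V^\pm|\le3\ell$. Applying Lemma A.1 to each endpoint, the interval computed at $w_0$ misses $\theta$ with unconditional probability at most $\mathbb E(2a)=\alpha-\gamma_\ell-\mathbb E\gamma_J$.

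Outside these three events, $\theta\in I$. Their probabilities sum to at most $\alpha$. □

### A.3 SIZE OF THE FIRST CONFIDENCE SET

Assume Assumption 4.1 and put $\delta=k^{-1/(2+p)}$. Because $k\asymp n/\log n$ and $p<2$,
$$\ell^2\delta^2=o(n^{-1/2}).\tag{9}$$

We use Lemma 3.4.2 of [VW] in the following form. Suppose a uniformly bounded class has $L_2$ radius $O(x)$, for bounded $x$, and bracketing entropy $O(y^{-p})$ at scale $y$. Then its centered empirical mean over $q$ observations has expected supremum $O(x^{1-p/2}q^{-1/2}+x^{-p}q^{-1})$.

Let $O$ be a source observation or a mixed observation $(Z,D)$. Its covariate law is at most $2M$. Let $g_w(O)=G(O,\pi^w)-G(O,\pi)$, with the probability vectors evaluated at that covariate and $G$ being $\Lambda$-Lipschitz in its second argument. Brackets for the coordinates of $\pi^w$ give brackets for $g_w/\Lambda$. Thus, for an empirical mean $\mathbb E_q$ with $q\ge k$,
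$$\mathbb E\sup_{d(w)\le x}|(\mathbb E_q-\mathbb E)g_w|\le C\Lambda\big(x^{1-p/2}k^{-1/2}+x^{-p}k^{-1}\big).\tag{10}$$
For $x\le\rho_0$, the Lipschitz property is needed only on $[\epsilon,1]^3$. It then holds for $S^{w,h}$, $h\in\mathcal H$, with $\Lambda=C\ell$. The bound (10) is $O(\Lambda\delta^2)$ when $x$ is a fixed multiple of $\delta$, and $O(\Lambda k^{-1/2})$ when $x$ is fixed. Maximizing over $\mathcal H$ costs at most another factor $\ell$.

**Lemma A.2.** $\sup_{w\in\mathcal C}d(w)=O_p(\delta)$.

*Proof.* The population excess squared loss of $w$ is $d(w)^2$. Its empirical fluctuation satisfies (10) at all radii, with constant $\Lambda$. That bound divided by $x$ is decreasing in $x$, and the bound is $O(\delta^2)$ at $x=\delta$. The rate theorem for minimum-contrast estimators ([VW], Theorem 3.2.5) therefore gives $d(w_k)=O_p(\delta)$ for any sequence $w_k$ whose average empirical loss exceeds that of $w_0$ by at most $O_p(\delta^2)$.

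On block 1 this gives $d(\widehat w)=O_p(\delta)$. Conditionally on block 1, the average excess loss of $\widehat w$ on block 2 has mean $d(\widehat w)^2$ and variance $O\{d(\widehat w)^2/k\}$. It is thus $O_p(\delta^2)$. The excess loss of any member of $\mathcal C$ is larger by at most $\log(1/\gamma_\ell)/k=O(\delta^2)$. Apply the rate theorem to a member attaining at least half the supremum. □

### A.4 THE AUDIT

*Proof of Proposition 4.2.*

**Step 1: the remaining drift is nearly linear.** By Lemma A.2 and (10), maximized over $\mathcal H$,
$$\sup_{w\in\mathcal C}|F(w)-F(w_0)-\mathfrak D(w,\widehat h)|=O_p(\ell^2\delta^2).\tag{11}$$
Put $\Delta_t=h_t^\circ-\widehat h_t$ and define the vector function
$$b=2\,(R_0\Delta_0,\ -R_1\Delta_1,\ \Delta_1-\Delta_0).$$
It depends on the data only through blocks 1–2, and it satisfies $|b|\le C\ell$ and $\|b\|=o_p(1)$. We have $e_t\,dP_X=2\pi_t\,dM$. For $d(w)\le\rho_0$, Taylor expansion of $\pi_2^w/\pi_t^w$ gives
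$$\pi_t(R_t^w-R_t)=(\pi_2^w-\pi_2)-R_t(\pi_t^w-\pi_t)+O(|\pi^w-\pi|^2).$$
Insert this into $\mathfrak D(w,\widehat h)-\mathfrak D(w,h^\circ)$ using (1). Since $h^\circ$ is balanced,
$$\mathfrak D(w,\widehat h)=M\langle b,\pi^w-\pi\rangle+O\{\ell\,d(w)^2\}.\tag{12}$$

**Step 2: each fixed audit level becomes feasible.** Fix $j$. For large $N$ we have $j\le\ell$ and $N_j\ge k$. Try $b_i=b(Z_i)$ in (4). By conditional Markov's inequality, $N_j^{-1}\sum_i|b_i|^2=o_p(1)$. Applying (10) conditionally on blocks 1–2 gives
$$\sup_{w\in\mathcal C}\Big|\frac1{N_j}\sum_i\langle b_i,(\pi^w-\pi)(Z_i)\rangle-M\langle b,\pi^w-\pi\rangle\Big|=O_p(\ell\delta^2).$$
Together with (9), (11) and (12), this makes the oscillation in (4) $o_p(n^{-1/2})$. So level $j$ is feasible with probability tending to one. The search stops at the largest feasible level, hence $J\to_p\infty$. The function $b$ serves only to establish feasibility; the procedure may use any solution of (4).

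**Step 3: all surviving weights have small drift.** On $\{J\ge2\}$ the search has succeeded, so (4) and (5) give
$$\operatorname*{osc}_{w\in\mathcal C'}F(w)\le\frac1{J\sqrt n}+\frac2{J^2\sqrt{N_J\gamma_J}}\le\frac C{J\sqrt n}.$$
The proof of Theorem 3.1 shows that $\Pr(w_0\notin\mathcal C')\le\gamma_\ell+\mathbb E\gamma_J$, which tends to zero. Now (11) yields $\sup_{w\in\mathcal C'}|\mathfrak D(w,\widehat h)|=o_p(n^{-1/2})$.

**Step 4: the intervals coincide to first order.** With probability tending to one, $R_t^w\le1/\epsilon\le B$ throughout $\mathcal C$, so no clipping occurs. Condition on blocks 1–2 and $J$, and let $\mathbb P',\mathbb Q'$ be the empirical measures of the remaining observations. The center of the interval for $w$ is
$$\theta+\mathfrak D(w,\widehat h)+(\mathbb P'-P)S^{w,\widehat h}+(\mathbb Q'-Q)(\widehat h_1-\widehat h_0).$$
By (10), replacing $w$ by $w_0$ in the empirical term costs $O_p(\ell\delta^2)$, uniformly on $\mathcal C$. By Chebyshev's inequality, then replacing $\widehat h$ by $h^\circ$ costs $o_p(n^{-1/2})$.

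Only the first $2k+N_J=o_p(n)$ observations of each sample were removed. By Kolmogorov's maximal inequality, their centered oracle summands total $o_p(\sqrt n)$. All centers for $w\in\mathcal C'$ therefore equal $\widehat\theta(w_0,h^\circ)+o_p(n^{-1/2})$, uniformly.

For the radii, (10) gives
$$\sup_{w\in\mathcal C}\mathbb P'(S^{w,\widehat h}-S^{w_0,\widehat h})^2\le C\ell^2\sup_{w\in\mathcal C}\mathbb P'|\pi^w-\pi|^2=O_p(\ell^2\delta^2).$$
Replacing $\widehat h$ by $h^\circ$ changes the summands by $o_p(1)$ in empirical mean square. The triangle inequality for standard deviations and the law of large numbers give $\sqrt n\,\widehat s_\pm\to_p\sigma(h^\circ)$, uniformly on $\mathcal C$. Finally, $a-2\eta\to_p\alpha/2$ and $\varepsilon\eta^{-3/2}=O(n^{-1/2}\ell^{-1/2})$. Substitution in (6) finishes the proof. □

### A.5 LEARNING THE OPTIMAL CALIBRATION

*Proof of Theorem 4.1.* Since $h^\star$ is balanced, Proposition 4.2 reduces the endpoint expansion to showing $\|\widehat h-h^\star\|\to_p0$. Put $\kappa=\sqrt{1+1/\lambda}$.

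**Step 1: the population criterion.** Apply (10) to $|\pi^w-\pi^{\widehat w}|^2$, conditionally on block 1. Empirical and population squared distances differ uniformly by $O_p(k^{-1/2})=o_p(\rho^2)$. Also $d(\widehat w)=o_p(\rho)$. So, with probability tending to one,
$$\{w:d(w)\le\rho/2\}\subset\mathcal N\subset\{w:d(w)\le2\rho\}.\tag{13}$$
Uniformly over $\mathcal H$,
$$\widehat\sigma(h)=\sigma(h)+o_p(1),\qquad \operatorname{pen}(h)=\rho^{-1}\operatorname*{osc}_{w\in\mathcal N}\mathfrak D(w,h)+o_p(1).\tag{14}$$
For the first relation, the sample variances have total error $O_p(\ell^3k^{-1/2})$, and replacing $\widehat w$ by $w_0$ changes a standard deviation by $O_p(\ell\delta)$. For the second, (10) bounds the error by $O_p(\ell^2k^{-1/2}/\rho)$.

**Step 2: an upper bound on the minimum.** By (1) and balance,
$$|\mathfrak D(w,h)|\le C\,d(w)^2+C\,d(w)\|h-h^\star\|\qquad\text{for }d(w)\le\rho_0 .$$
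At a fixed enumerated pair $h$, the criterion (3) is thus at most $\sigma_\star+C\|h-h^\star\|+o_p(1)$. These pairs are dense, so
$$\sigma(\widehat h)+2\kappa\operatorname{pen}(\widehat h)\le\sigma_\star+o_p(1).\tag{15}$$
In particular, $\|u_{\widehat h}\|=O_p(1)$.

**Step 3: the penalty detects $v^\star$.** Along a path with ratio direction $v$, the derivative of $\pi$ is $v(-e_0,-e_1,1)/(1+r)^2$. Its norm is at most
$$\|v\|_\dagger:=\big[P\{v^2/(1+r)^3\}\big]^{1/2}.$$
Both $r/(1+r)^3$ and $r^2/(1+r)^3$ are at most $4/27$. The triangle and Cauchy–Schwarz inequalities give
$$\|v^\star\|_\dagger\le\sqrt{4/27}\,\big\{(Q\psi_Q^2)^{1/2}+(P\psi_X^2)^{1/2}\big\}\le\sqrt{4/27}\,\kappa\sigma_\star<\kappa\sigma_\star/2 .$$
Fix $v\in\mathcal T$ close enough to $v^\star$ that $\|v\|_\dagger<\kappa\sigma_\star/2$, and take $t=\rho/(\kappa\sigma_\star)$ on its path. By (13), both $w_0$ and $(r_t,e)$ lie in $\mathcal N$ with probability tending to one. Moreover,
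$$\mathfrak D\{(r_t,e),\widehat h\}=P\{(r_t-r)u_{\widehat h}\}=tP(vu_{\widehat h})+o_p(t).$$
Hence (14) gives $|P(vu_{\widehat h})|\le\kappa\sigma_\star\operatorname{pen}(\widehat h)+o_p(1)$. Since $v$ can be arbitrarily close to $v^\star$ and $\|u_{\widehat h}\|=O_p(1)$, the same bound holds for $v^\star$.

**Step 4: conclusion.** By (15), $\sigma^2(\widehat h)\le\sigma_\star\sigma(\widehat h)+o_p(1)$. Insert this and Step 3 into (8):
$$c\|\widehat h-h^\star\|^2\le\sigma_\star\big\{\sigma(\widehat h)+2\kappa\operatorname{pen}(\widehat h)-\sigma_\star\big\}+o_p(1)\le o_p(1).$$
The statement about the midpoint follows from the central limit theorem for $\widehat\theta(w_0,h^\star)$. □

### A.6 KNOWN, POSSIBLY UNBOUNDED WEIGHTS

*Proof of Theorem 4.2.* Here $\operatorname{pen}=0$, $J=\ell$, $b=0$ and $\mathcal C'=\{w_0\}$. We may take $\zeta\le2$.

For independent centered variables and $1\le q\le2$, we have $\mathbb E|\sum_i\xi_i|^q\le2\sum_i\mathbb E|\xi_i|^q$ (von Bahr & Esseen, 1965). Apply this with $q=1+\zeta/2$ to the squared summands, and sum over $\mathcal H$. Together with Chebyshev's inequality for the sample means, it gives $\max_{\mathcal H}|\widehat\sigma^2-\sigma_n^2|=O_p(\ell^3k^{-\zeta/(2+\zeta)})$, where $\sigma_n$ is $\sigma$ with $m/n$ in place of $\lambda$. Also $\sigma_n=\{1+o(1)\}\sigma$ uniformly in $h$.

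The map $\sigma$ is continuous in $L_2(\nu)^2$ for the finite measure $\nu=Q+r^2(e_0e_1)^{-1}P_X$. Density of the list gives $\sigma(\widehat h)\to_p\sigma_0$. Conditioning on blocks 1–2 now proves the claims about $\widehat\theta(w_0,\widehat h)$.

For clipping, note that
$$Q(R_t>B)=P\big[\mathbf 1\{T=t\}R_t\mathbf 1\{R_t>B\}\big]=O(B^{-1-\zeta})=o(n^{-1/2}).$$
So $\overline{V^+}-\overline{V^-}=o_p(n^{-1/2})$. Clipping changes each summand by $O(\ell^2B^{-\zeta})=o(1)$ in mean square. The same moment inequality on the Step 4 sample gives $\sqrt n\,\widehat s_\pm\to_p\sigma_0$, and (6) gives the length.

Finally, let $h$ be a calibration (2) with square-integrable summands. Its source summand is square-integrable, and so is $S^{w_0,0}$. Dominated convergence gives $\sigma(h\mathbf 1\{|h|\le K\})\to\sigma(h)$ as $K\to\infty$. Hence $\sigma_0\le\sigma_{\rm TC}$. □

The same convention applies to the first relation in (14): at finite $n$ it is read with $\sigma_n$. Only calibrations with bounded criterion value are used there, and for these $\sigma_n-\sigma=o(1)$.

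### A.7 LOWER BOUNDS

*Proof of Theorem 4.3.* Fix $v\in\mathcal T$ and its path $(r_t,e)$. Let $\psi_Y=S^{w_0,\mu}$, which is bounded and centered given $(X,T)$. Multiply the conditional outcome law by $1+t\psi_Y$, and set
$$P_{X,t}=\{1+t\psi_X+a_t(r-1)\}P_X,\qquad Q_t=r_tP_{X,t},\qquad a_t=\frac{1-P\{r_t(1+t\psi_X)\}}{P\{r_t(r-1)\}} .$$
The denominator tends to $\operatorname{Var}_Pr>0$. For small $t$ these are probability laws with weights $(r_t,e)\in\mathcal W$.

Since $Pv^\star+Q\psi_X=Q\psi_Q=0$, we have $a_t=t\dot a+o(t)$ with $\dot a=-P(v-v^\star)/\operatorname{Var}_Pr$. Both densities are differentiable at zero in supremum norm, with scores
$$\varphi_P=\psi_Y+\psi_X+\dot a(r-1),\qquad \varphi_Q=\psi_X+\dot a(r-1)+v/r .$$
The two-sample experiment is therefore locally asymptotically normal at rate $\sqrt n$, with information $\mathcal I=P\varphi_P^2+\lambda Q\varphi_Q^2$. The derivative of the estimand is $\dot\theta=A+Q(\tau\varphi_Q)$.

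As $v\to v^\star$, the scores converge in $L_2$ to $\psi_Y+\psi_X$ and $\psi_Q$, so $\mathcal I\to\sigma_\star^2$. Also, because $P(u^\star v^\star)=0$,
$$Q(\tau\psi_Q)=\lambda Q\psi_Q^2+Q(u^\star\psi_Q)=\lambda Q\psi_Q^2+P\psi_X^2 .$$
Thus $\dot\theta\to\sigma_\star^2$ and $\dot\theta^2/\mathcal I\to\sigma_\star^2$.

By contiguity, $|I'|\le2c/\sqrt n$ with probability tending to one at every local parameter $t=x/\sqrt n$. By validity, the midpoint of $I'$ then errs by more than $c/\sqrt n$ with probability at most $\alpha+o(1)$ at each such parameter. The local asymptotic minimax theorem ([VW], Theorem 3.11.5) states that the supremum, over finite sets of $x$, of the limiting maximal risk is at least the Gaussian risk. With loss $\mathbf 1\{|\cdot|>c\}$, this gives
$$\Pr\{|N(0,\dot\theta^2/\mathcal I)|>c\}\le\alpha .$$
Letting $v\to v^\star$ proves $c\ge z_{\alpha/2}\sigma_\star$. □

*Proof of Theorem 4.4.* Let $X=(G,H)$, with $G$ binary and $H$ uniform on $[0,1]$ and independent of $G$ in both populations. Let $r=r(G)$ be positive and nonconstant, let $e=1/2$, and let $Y$ be an independent fair Bernoulli variable. Then $\theta=0$.

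Let $\xi_j(H)$, $j\ge2$, be the Rademacher functions. For a constant $K_0$, put
$$\delta_j=\min\{1/2,\,K_0(\log j)^{-1/p}\},\qquad \mathcal W=\{(r,e)\}\cup\{(r(1+\delta_j\xi_j),e):j\ge2\}.$$
At most $\exp\{(K_0/x)^p\}$ indices have $\delta_j>x$. The remaining members fit in one bracket of width $O(x)$. So the entropy exponent is $p$, and overlap is uniform. Assumption 4.2 holds with $\mathcal T=\{0\}$, because $\tau=0$ gives $u^\star=0$ and $\sigma_\star^2=Pr^2>0$.

Define alternative $j$ by keeping $P_X$, $e$ and $\mu_0$, and setting $Q_j=(1+\delta_j\xi_j)Q$ and $\mu_1=(1+\delta_j\xi_j)/2$. It belongs to the model, and its effect is $\delta_j^2/2$. Its one-observation likelihood ratios are $1+T(2Y-1)\delta_j\xi_j$ in the source and $1+\delta_j\xi_j$ in the target. By orthogonality, the full likelihood ratios $\Lambda_j$ satisfy
$$\mathbb E\Lambda_j\Lambda_{j'}=1\quad(j\ne j'),\qquad \mathbb E\Lambda_j^2\le\exp\{(n+m)\delta_j^2\}.$$

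Let $j_0=\lceil\exp\{(2K_0^2(n+m))^{p/(p+2)}\}\rceil$. For $j\ge j_0$ we have $(n+m)\delta_j^2\le\frac12\log j_0$. The uniform mixture over $j_0<j\le2j_0$ therefore has $\chi^2$ divergence at most $j_0^{-1/2}\to0$ from the base law.

Under this mixture, a valid interval contains a point at least $\delta_{2j_0}^2/2$ with probability at least $1-\alpha$. Under the base law it does so with probability at least $1-\alpha-o(1)$, and it contains zero with probability at least $1-\alpha$. Hence, with probability at least $1-2\alpha-o(1)$, its length is at least
$$\tfrac12\delta_{2j_0}^2\sim\tfrac12K_0^{2p/(p+2)}\{2(1+\lambda)n\}^{-2/(p+2)}.$$
Taking $K_0$ large makes this exceed $Ln^{-2/(2+p)}$. □
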